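# THE EXACT LIMITS OF CONDITION NUMBER ESTIMATION, WITH AND WITHOUT $L_1$ PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Condition number constrained estimators of a precision matrix need a bound on the true condition number. We determine exactly how well that number can be learned from $n$ normal observations in dimension $p$, when $p/n\to y$. Over all covariance matrices, the minimax risk on the logarithmic scale converges to $\frac12\log\{(1+\sqrt y)/(1-\sqrt y)\}$ if $y<1$, and diverges otherwise. We also find the exact risks for the largest and smallest eigenvalues. Explicit estimators attain these limits, and the same results hold for correlation matrices. The effect of sparsity is all or nothing. With at most $n^{1/2-\epsilon}$ non-zeros per row of the precision matrix, $L_1$ penalization gives a consistent estimator. With $n^{1/2+\epsilon}$, the limiting risk is exactly the one without sparsity. Finally, for $y<1$, we construct a data-driven upper bound on the condition number that is asymptotically the smallest valid one at every well-conditioned matrix. The proof extends the undetectability of subcritical spikes from the identity to general covariance matrices.

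**Key words and phrases:** Condition number, contiguity, correlation matrix, extreme eigenvalues, minimax risk, sparsity.

## 1. Introduction

The condition number of a covariance matrix $\Sigma_0$ governs the stability of procedures that invert it, such as discriminant analysis, generalized least squares, and portfolio selection. Won et al. (2013) regularized the Gaussian likelihood by bounding the condition number of the estimate by a tuning parameter $\kappa_n$. Guo and Zhang (2017) studied correlation-based versions, with and without an $L_1$ penalty. Their penalized estimator is consistent, under regularity conditions, if $\kappa_n$ exceeds the condition number of the true correlation matrix. Their unpenalized estimator fails if the truncated sample condition number does not track the true one. Both results raise the question of how well the condition number itself can be learned. The sample version is a poor guide. If $\Sigma_0$ is the identity and $p/n\to y\in(0,1)$, it tends to $\{(1+\sqrt y)/(1-\sqrt y)\}^2$ (Bai and Yin (1993)).

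Several lines of work bear on this question. El Karoui (2008), Ledoit and Wolf (2015), and Kong and Valiant (2017) estimated the population spectrum in weak or averaged metrics, which do not control an individual extreme eigenvalue. Mestre (2008), Bai and Yao (2012), and Bai and Ding (2012) treated eigenvalues that are well separated from the rest. For spikes below the threshold of Baik, Ben Arous and Péché (2005), Onatski, Moreira and Hallin (2013, 2014) proved that the sample eigenvalue distributions under the identity and under a spiked alternative are contiguous. This is the closest earlier work, and it rules out consistent estimation of the largest eigenvalue. It does not determine the risk, because the two hypotheses become almost perfectly distinguishable as the spike approaches the threshold, and because it concerns only perturbations of the identity. Donoho and Ghorbani (2018) used the condition number as a loss for estimating a spiked matrix, which is a different problem. To our knowledge, the exact minimax risk over general covariance matrices has not been found for the condition number or for either extreme eigenvalue.

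We find all three risks. The estimators need no limiting spectral distribution, spectral gap, or bound on the eigenvalues. For example, if $p=n/4$, the condition number can always be estimated within a factor of about $\sqrt3$, and no smaller factor is possible. The sample condition number can be wrong by a factor of $9$. We then show that sparsity of the precision matrix removes this error below about $\sqrt n$ non-zeros per row, and does not reduce it at all above that level. We also find the asymptotically smallest choice of $\kappa_n$ that is guaranteed to cover the truth.

Section 2 gives the estimators and the minimax risks, first without and then with sparsity. Section 3 treats the tuning parameter. All proofs are in the Supplementary Material that follows Section 3.

We use the following notation. For a symmetric matrix $A$, $A(i,j)$ is an entry, $\lambda_{\max}(A)$ and $\lambda_{\min}(A)$ are the extreme eigenvalues, and $\mathrm{cond}(A)$ is their ratio. If $A$ is definite, $|A|$ is whichever of $\pm A$ is positive definite. A scalar added to a matrix stands for a multiple of the identity $I$. The Euclidean and spectral norms are written $\|\cdot\|$, and $x^+=\max(x,0)$. The positive constants $c$ and $C$ do not depend on $n$ and may change between lines.

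## 2. Minimax Estimator of $\mathrm{cond}(\Sigma_0)$

Let $X_1,\dots,X_n$ be i.i.d. $N(0,\Sigma_0)$ in $\mathbb R^p$, with $\Sigma_0\succ0$ and
$$y_n=p/n\to y\in(0,\infty).$$
An unknown mean only replaces $n$ by $n-1$. Put $S_n=n^{-1}\sum_iX_iX_i^T$ and $\Theta_0=\Sigma_0^{-1}$. Let $\Gamma_0$ and $R_n$ be the population and sample correlation matrices. For a positive functional $\theta$ and a class $\mathcal U$, the minimax risk is
$$r_n(\theta;\mathcal U)=\inf_{\hat\theta}\sup_{\Sigma_0\in\mathcal U}E\big|\log\hat\theta-\log\theta(\Sigma_0)\big|.$$
For $\kappa\in(1,\infty]$, let $\mathcal U(\kappa)=\{\Sigma_0:\mathrm{cond}(\Sigma_0)\le\kappa\}$. Thus $\mathcal U(\infty)$ contains every covariance matrix. Set
$$K_y=\frac{1+\sqrt y}{1-\sqrt y}\quad(y<1),\qquad K_y=\infty\quad(y\ge1).$$

### 2.1. Minimax estimator: without $L_1$ penalty

Let $t_1\ge\dots\ge t_p$ be the eigenvalues of $\Sigma_0$, and define
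$$\phi(x)=\frac1n\sum_{j=1}^p\frac{t_j^2}{(x-t_j)^2},\qquad \psi(x)=x+\frac1n\sum_{j=1}^p\frac{xt_j}{x-t_j}.$$
Then $\psi'=1-\phi$. The equation $\phi(x)=1$ has a unique root $x_+$ in $(t_1,\infty)$. If $y_n<1$, it also has a unique root $x_-$ in $(0,t_p)$. These points are familiar from the description of the edges of the sample spectrum (Silverstein and Choi (1995); El Karoui (2007)). Bounding each term of $\phi$ by the largest one gives
$$t_1<x_+\le(1+\sqrt{y_n})\,t_1,\qquad (1-\sqrt{y_n})\,t_p\le x_-<t_p. \tag{2.1}$$

Unlike $t_1$ and $t_p$, the points $x_\pm$ can be estimated consistently, uniformly in $\Sigma_0$. Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $S_n$, let $h=n^{-1/10}$, and put
$$b(z)=1+\frac1n\sum_{j=1}^p\frac{l_j}{z-l_j},\qquad w(z)=\frac{z}{\max\{b(z),h\}},$$
$$\hat x_+=w\{(1+2h)l_1\},\qquad \hat x_-=w\{(1-2h)l_p\}. \tag{2.2}$$
The transform $z/b(z)$ is the one used for separated spikes by Bai and Ding (2012). Here it is evaluated just outside the sample spectrum, whether or not a spike is present. The choice of $h$ is not optimized.

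**Theorem 1** (uniform consistency of $\hat x_\pm$). *There is a constant $C$, depending only on $y$, such that for all large $n$ and every $\Sigma_0\succ0$, with probability at least $1-C/n$,*
$$\hat x_+\ge t_1,\qquad |\hat x_+/x_+-1|\le Cn^{-1/20},$$
*and, if $y<1$,*
$$\hat x_-\le t_p,\qquad |\hat x_-/x_--1|\le Cn^{-1/20}.$$
*The same holds with $(\Gamma_0,R_n)$ in place of $(\Sigma_0,S_n)$.*

In view of (2.1), we propose
$$\hat\lambda_{\max}=\frac{\hat x_+}{(1+\sqrt{y_n})^{1/2}},\qquad \hat\lambda_{\min}=\frac{\hat x_-}{(1-\sqrt{y_n})^{1/2}},\qquad \widehat{\mathrm{cond}}=\frac{\hat\lambda_{\max}}{\hat\lambda_{\min}}. \tag{2.3}$$

**Theorem 2** (exact minimax risks). *For every $y\in(0,\infty)$ and $\kappa\in(1,\infty]$,*
$$r_n\{\lambda_{\max};\mathcal U(\infty)\}\to\tfrac12\log(1+\sqrt y),$$
$$r_n\{\lambda_{\min};\mathcal U(\infty)\}\to\tfrac12\log\frac1{(1-\sqrt y)^+},$$
$$r_n\{\mathrm{cond};\mathcal U(\kappa)\}\to\tfrac12\log\min(\kappa,K_y).$$
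*The finite limits are attained by* (2.3), *except that for $\kappa<K_y$ the last one is attained by the constant $\sqrt\kappa$. The same holds if the functionals and classes refer to $\Gamma_0$ and the estimators are computed from $R_n$.*

At $\Sigma_0=I$ with $y<1$, the error of $\mathrm{cond}(S_n)$ tends to $2\log K_y$, four times the minimax risk. Rescaling sample eigenvalues does not give optimal estimators either. The ratio $l_1/t_1$ tends to $(1+\sqrt y)^2$ at the identity and to $1$ when $t_1/t_2\to\infty$, so every constant multiple of $l_1$ has at least twice the minimax risk. If $y\ge1$, the data do not reduce the worst-case uncertainty left by any prior bound $\kappa$.

### 2.2. Minimax estimator: with $L_1$ penalty

Let $\mathcal U(\kappa,d)$ consist of the matrices in $\mathcal U(\kappa)$ whose inverses have at most $d$ non-zeros in each row.

**Theorem 3** (the effect of sparsity). *Let $y\in(0,\infty)$ and $\kappa\in(1,\infty)$.*

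(i) *If $d_n^2\log n/n\to0$, then $r_n\{\mathrm{cond};\mathcal U(\kappa,d_n)\}\to0$, and an $L_1$ penalized estimator attains this limit.*

(ii) *If $d_n\ge n^{1/2+\epsilon}$ for some $\epsilon>0$, then*
$$r_n\{\mathrm{cond};\mathcal U(\kappa,d_n)\}\to\tfrac12\log\min(\kappa,K_y).$$

*Both statements also hold for $\Gamma_0$.*

Part (i) follows from Sun and Zhang (2013) and is included for comparison. The scale $\sqrt n$ is suggested by the spectral norm rate $d_n(\log p/n)^{1/2}$ of Cai, Liu and Zhou (2016). The new statement is (ii). Just above that scale, no penalty improves even the constant in Theorem 2, although only a fraction of order $n^{-1/2+\epsilon}$ of the entries may be non-zero. The window between (i) and (ii) is not treated here.

All the lower bounds come from one construction. Let
$$\mathcal I=\big((1-\sqrt y)^+,\,1+\sqrt y\big).$$

**Proposition 1.** *Fix $\epsilon,\eta>0$ and points $a_-<1<a_+$ of $\mathcal I$. For all large $n$, there are priors $\pi_0$ and $\pi_1$ on covariance matrices $\Sigma$ with the following properties.*

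(a) *Under both priors, $\Sigma^{-1}$ has at most $n^{1/2+\epsilon}$ non-zeros per row, and all entries of $\Sigma-I$ are at most $n^{-1/2}$ in absolute value.*

(b) *Under $\pi_0$, $\|\Sigma-I\|\le\eta$. Under $\pi_1$, $|\lambda_{\max}(\Sigma)-a_+|\le\eta$ and $|\lambda_{\min}(\Sigma)-a_-|\le\eta$.*

(c) *The two marginal laws of $(X_1,\dots,X_n)$ are within $\eta$ in total variation.*

The priors are weighted so that the determinant in the likelihood cancels. Each random spike then multiplies the marginal density by a power of a characteristic polynomial of $S_n$. Many small spikes can offset the factors of the two large ones, which gives (c) rather than mere contiguity. Sparsity is obtained by matching moments entry by entry. Moment matching is a classical device for lower bounds (Lepski, Nemirovski and Spokoiny (1999); Cai and Low (2011)).

## 3. Tuning Parameter Selection

Suppose $y<1$. Call a data-driven tuning parameter $\tilde\kappa_n$ *valid* if
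$$\inf_{\Sigma_0\succ0}P\{\tilde\kappa_n\ge\mathrm{cond}(\Gamma_0)\}\to1.$$
A valid constraint keeps the truth feasible, and a smaller one regularizes more. By Theorem 1,
$$\hat\kappa_n=\hat x_+/\hat x_-,\qquad\text{computed from }R_n,$$
is valid. The next result shows that it is optimal at each well-conditioned matrix, and not only in the worst case.

**Theorem 4** (the smallest valid tuning parameter). *Let $y<1$ and $\eta\in(0,1)$. Let $\Sigma_0$ be any sequence with $c\le\lambda_{\min}(\Sigma_0)\le\lambda_{\max}(\Sigma_0)\le C$.*

(i) *There are classes $\mathcal G_n$ of covariance matrices $\Sigma$ satisfying*
$$\mathrm{rank}(\Sigma^{-1}-\Theta_0)\le2,\qquad \max_j|\Sigma(j,j)-\Sigma_0(j,j)|\le n^{-1/2},$$
$$\lambda_{\max}(\Sigma)\ge(1-\eta)x_+,\qquad\lambda_{\min}(\Sigma)\le(1+\eta)x_-,$$
*such that, for any events $A_n$, $\sup_{\Sigma\in\mathcal G_n}P_\Sigma(A_n)\to0$ implies $P_{\Sigma_0}(A_n)\to0$.*

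(ii) *Every valid $\tilde\kappa_n$ satisfies $P_{\Sigma_0}\{\tilde\kappa_n\ge(1-\eta)\hat\kappa_n\}\to1$.*

At $\Sigma_0=I$, $x_+=1+\sqrt{y_n}$ is the threshold of Onatski, Moreira and Hallin (2013). Part (i) holds for general $\Sigma_0$, at both ends of the spectrum, and for tests that use the whole sample and know $\Sigma_0$. Together with Theorem 1, it identifies $[x_-,x_+]$ as the smallest interval that the data can certify to contain the population spectrum.

For $y<1$, this also removes the need to know $\kappa_n$ in Theorem 4 of Guo and Zhang (2017). Under their conditions, the unconstrained $L_1$ penalized estimate of $\Gamma_0^{-1}$ is consistent in spectral norm. With probability tending to one it therefore satisfies the constraint $\kappa_n=(1+\eta)\hat\kappa_n$, and so equals the constrained estimate.

## Supplementary Material

Put $\delta=n^{-1/2}\log n$, so that $\delta/h^3=o(h)$. Throughout, $n$ is large, and "with high probability" means with probability at least $1-C/n$. In Sections S1 and S2, statements about the lower end of the spectrum assume $y<1$, and constants do not depend on $\Sigma_0$.

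### S1. Preliminary lemmas

By rotation invariance we take $\Sigma_0=\mathrm{diag}(t_1,\dots,t_p)$ in this section. The data matrix is $Z\Sigma_0^{1/2}$, where $Z$ is an $n\times p$ standard normal matrix.

**Lemma 1.** *The function $\psi$ increases on $(0,x_-]$ and $[x_+,\infty)$, and $|\psi(x)/x-1|\le\sqrt{y_n}$ there. It decreases on $[x_-,t_p)$ and $(t_1,x_+]$. For $0<u<1$,*
$$cu\le\psi'\{(1\pm u)x_\pm\}\le1. \tag{S.1}$$

*Proof.* The function $\phi$ increases on $(0,t_p)$ and decreases on $(t_1,\infty)$, which gives the monotonicity. By the Cauchy–Schwarz inequality, $|\psi(x)/x-1|^2\le y_n\phi(x)$.

Since $(1+u)x_+-t_j\ge(1+u)(x_+-t_j)$, we have $\phi\{(1+u)x_+\}\le(1+u)^{-2}$. Since $\phi$ is convex on $[0,t_p)$ and $\phi(0)=y_n$, we have $\phi\{(1-u)x_-\}\le1-(1-y_n)u$. These bounds give (S.1). ∎

The next lemma is a uniform Gaussian form of the absence of eigenvalues outside the support (Bai and Silverstein (1998)). It follows from a standard comparison argument.

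**Lemma 2.** *Let $x$ be non-random. If $x\ge(1+h)t_1$, then $l_1\le\psi(x)+hx$ with high probability. If $0<x\le(1-h)t_p$, then $l_p\ge\psi(x)-hx$ with high probability.*

*Proof.* Let $g\in\mathbb R^n$ and $\xi\in\mathbb R^p$ be independent standard normal vectors. For unit vectors $v$, put
$$H(v)=\|g\|\,\|\Sigma_0^{1/2}v\|+\xi^T\Sigma_0^{1/2}v.$$
The inequalities of Slepian and Gordon (Gordon (1985); see also Thrampoulidis, Oymak and Hassibi (2015)) give, for every $r$,
$$P(\sqrt{nl_1}>r)\le2P\{\max_vH(v)\ge r\},\qquad P(\sqrt{nl_p}<r)\le2P\{\min_vH(v)\le r\}.$$

Put $Q=\sum_j\xi_j^2t_j/|x-t_j|$ and $a^2=v^T|x-\Sigma_0|v$, with $a\ge0$. Then $|\xi^T\Sigma_0^{1/2}v|\le a\sqrt Q$. In the first case $\|\Sigma_0^{1/2}v\|^2=x-a^2$, and the Cauchy–Schwarz inequality gives
$$H(v)\le\{x(\|g\|^2+Q)\}^{1/2}.$$
In the second case $\|\Sigma_0^{1/2}v\|^2=x+a^2$. If $\|g\|^2\ge Q$, the same inequality gives
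$$H(v)\ge\|g\|(x+a^2)^{1/2}-a\sqrt Q\ge\{x(\|g\|^2-Q)\}^{1/2}.$$

The weights in $Q$ are at most $1/h$. By Bernstein's inequality, with high probability,
$$x(\|g\|^2\pm Q)/n=\psi(x)+O(x\delta/h)$$
in the respective cases. This proves both claims, the second being trivial if $\psi(x)\le hx$. ∎

**Lemma 3.** *Fix $c_0>0$, and let $\mathcal Z_+=[(1+h)l_1,\infty)$ and $\mathcal Z_-=[c_0t_p,(1-h)l_p]$. With high probability, the following hold simultaneously for all $z\in\mathcal Z_\pm$, with $w=w(z)$.*

(a) *$b(z)\ge c$. Also, $w\ge(1+h/2)t_1$ on $\mathcal Z_+$ and $w\le(1-h/2)t_p$ on $\mathcal Z_-$.*

(b) *$\max_j|z(z-S_n)^{-1}(j,j)-w/(w-t_j)|\le C\delta/h^3$ and $|\psi(w)/z-1|\le C\delta/h^3$.*

(c) *$w>x_+$ if $z\ge(1+2h)l_1$, and $w<x_-$ if $z\le(1-2h)l_p$.*

*Proof.* Let $\xi_j$ be the columns of $Z$, and put
$$G=n^{-1}\sum_jt_j\xi_j\xi_j^T,\qquad G_j=G-n^{-1}t_j\xi_j\xi_j^T,\qquad f_z(l)=z/(z-l).$$
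The matrices $G$ and $S_n$ have the same non-zero eigenvalues, so $b(z)=n^{-1}\mathrm{tr}f_z(G)$. Let $b_j=n^{-1}\xi_j^Tf_z(G_j)\xi_j$. The Schur complement formula gives
$$\rho_j:=z(z-S_n)^{-1}(j,j)=\frac{z}{z-t_jb_j}. \tag{S.2}$$

The coordinates $\tilde\xi_{ji}$ of $\xi_j$ in an ordered eigenbasis of $G_j$ are independent standard normal variables. Hence, with high probability,
$$\max_{j,k}\Big|\sum_{i\le k}(\tilde\xi_{ji}^2-1)\Big|\le n\delta .$$
The rest of the proof is deterministic on this event.

By interlacing, the eigenvalues of $G$ and $G_j$ lie in $\{0\}\cup[l_p,l_1]$. On that set, $f_z$ has supremum norm and total variation $O(1/h)$. Summation by parts gives $b_j=n^{-1}\mathrm{tr}f_z(G_j)+O(\delta/h)$. Interlacing gives $\mathrm{tr}f_z(G_j)-\mathrm{tr}f_z(G)=O(1/h)$. Therefore
$$b_j=b(z)+O(\delta/h). \tag{S.3}$$

On $\mathcal Z_+$ we have $1<\rho_j\le1+1/h$, and on $\mathcal Z_-$ we have $1-1/h\le\rho_j<0$. By (S.2), $w_j=z/b_j$ satisfies $w_j\ge(1+h)t_j$ on $\mathcal Z_+$ and $0<w_j\le(1-h)t_j$ on $\mathcal Z_-$. On $\mathcal Z_+$, $b(z)\ge1$. On $\mathcal Z_-$, $b_p\ge z/t_p\ge c_0$, so $b(z)\ge c_0/2$. Thus $w=z/b(z)$, and (S.3) gives $w/w_j=1+O(\delta/h)$. This proves (a).

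We have $\rho_j=w_j/(w_j-t_j)$. The derivative of $x/(x-t)$ with respect to $\log x$ is $O(h^{-2})$ when $|x/t-1|\ge h/2$. This proves the first part of (b). Summing over $j$ and using $\sum_j(\rho_j-1)=n\{b(z)-1\}$ gives $\psi(w)/w=b(z)+O(\delta/h^3)$, and hence the second part.

Finally, $1/w(z)=n^{-1}\mathrm{tr}(z-G)^{-1}$ is positive and decreasing on each of $\mathcal Z_\pm$, so $w$ increases there. Let $z'=(1+h)l_1$ and $z\ge(1+2h)l_1$. Then $t_1<w(z')<w(z)$, and (b) gives $\psi\{w(z')\}<\psi\{w(z)\}$. Since $\psi$ decreases on $(t_1,x_+]$, it follows that $w(z)>x_+$. Comparison with $z'=(1-h)l_p$ proves the other half of (c) in the same way. ∎

The last lemma is a standard bound of the kind in Guionnet and Zeitouni (2000).

**Lemma 4.** *Let $\|\Sigma_0\|\le M$. Let $f$ be $\zeta$-Lipschitz and constant on $[M,\infty)$. Then $T=\mathrm{tr}f(S_n)$ satisfies*
$$Ee^{u(T-ET)}\le e^{C\zeta^2u^2}\qquad(u\in\mathbb R),$$
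*where $C$ depends only on $M$ and $y$.*

*Proof.* The function $\sigma\mapsto f(\sigma^2)$ is $2\sqrt M\zeta$-Lipschitz. The vector of singular values of a matrix is 1-Lipschitz in the Frobenius norm. Hence $T$ is a $2M\zeta\sqrt{y_n}$-Lipschitz function of $Z$, and Gaussian concentration applies. ∎

### S2. Proofs of Theorem 1 and the upper bounds in Theorem 2

*Proof of Theorem 1.* Apply Lemma 2 at $x=(1\pm h)x_\pm$ and use (S.1). With high probability,
$$l_1\le\psi(x_+)+3hx_+,\qquad l_p\ge\psi(x_-)-3hx_-.$$
Lemma 1 and (2.1) give $\psi(x_-)\ge(1-\sqrt{y_n})^2t_p$. So Lemma 3, with $c_0=(1-\sqrt y)^2/2$ when $y<1$, applies at the points used in (2.2). It yields $\hat x_+>x_+$, $\hat x_-<x_-$, and
$$\psi(\hat x_+)\le\psi(x_+)+Chx_+,\qquad\psi(\hat x_-)\ge\psi(x_-)-Chx_-.$$
Integrating (S.1) gives $|\hat x_\pm/x_\pm-1|\le C\sqrt h$. By Lemma 3(a),
$$\hat x_+\ge(1+h/2)t_1,\qquad\hat x_-\le(1-h/2)t_p. \tag{S.4}$$

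For correlations, $R_n$ is unchanged by rescaling coordinates, so we may take $\Sigma_0=\Gamma_0$. With high probability, $\max_j|S_n(j,j)-1|\le\delta$. By the Courant–Fischer formula, the $j$th eigenvalue of $R_n$ is then $l_j\{1+O(\delta)\}$. Replacing $S_n$ by $R_n$ therefore changes each term $l_j/(z-l_j)$ used in (2.2) by $O(\delta/h^2)$. Since $b(z)\ge c$, it multiplies $\hat x_\pm$ by $1+o(h)$. The margin in (S.4) absorbs this factor. ∎

*Proof of the upper bounds in Theorem 2.* On the event of Theorem 1, (2.1) bounds the losses of $\hat\lambda_{\max}$ and $\hat\lambda_{\min}$ by
$$\tfrac12\log(1+\sqrt y)+o(1)\quad\text{and}\quad-\tfrac12\log(1-\sqrt y)+o(1).$$
The loss of $\widehat{\mathrm{cond}}$ is at most their sum.

It remains to control the exceptional event. The ratios $\hat x_+/l_1$ and $\hat x_-/l_p$ always lie in $[ch,C/h]$. With $W=Z^TZ/n$,
$$W(1,1)\le l_1/t_1\le\mathrm{tr}\,W,\qquad1/\mathrm{tr}\,W^{-1}\le l_p/t_p\le W(p,p).$$
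These ratios and their reciprocals have mean $O(n)$; for the lower end, use $E\,\mathrm{tr}\,W^{-1}=np/(n-p-1)$. In the correlation case, $\max_jS_n(j,j)$ and $\max_jS_n(j,j)^{-1}$ also have mean $O(n)$. By Markov's inequality, each loss has second moment $O(\log^2n)$. The exceptional event thus contributes $O(n^{-1/2}\log n)$ to the risk.

Finally, the constant $\sqrt\kappa$ has loss at most $\frac12\log\kappa$ on $\mathcal U(\kappa)$. ∎

### S3. Proof of Proposition 1

We may assume that $\epsilon<1/2$, and that $\eta$ is so small that $a_\pm\pm\eta\in\mathcal I$ and $a_-<1-\eta<1+\eta<a_+$.

**Step 1: choice of the spikes.** Let $F_y$ be the Marčenko–Pastur law. It is supported in
$$J=\big[\{(1-\sqrt y)^+\}^2,\ (1+\sqrt y)^2\big].$$
For $a\in\mathcal I\setminus\{1\}$, put $s(a)=a+ya/(a-1)$. This point lies to the right of $J$ if $a>1$, and to the left if $a<1$. The transform $g(s)=\int(s-l)^{-1}dF_y(l)$ is the branch of
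$$ysg^2-(s+y-1)g+1=0$$
that vanishes at infinity (Marčenko and Pastur (1967)). Substitution, with the branch identified by letting $a\to1$, gives
$$y\,g\{s(a)\}=1-1/a. \tag{S.5}$$

Fix a compact interval $J'\subset[-1,(1+\sqrt y)^2+1]$ that contains $J$ in its interior and excludes $s(a_\pm)$. Fix $\zeta\in(0,1)$. We claim that there are finite lists $A_0$ and $A_1$, with repetitions allowed, such that:

- $A_0$ consists of points of $(1,1+\eta/2)$;
- $A_1$ consists of $a_+$, $a_-$, and points of $(1,1+\eta/2)$;
- every $s(a)$ lies outside $J'$, and $|f'|\le\zeta$ on $J'$, where
$$f(l)=\frac12\sum_{a\in A_0}\log|s(a)-l|-\frac12\sum_{a\in A_1}\log|s(a)-l|.$$

To prove this, take $M$ so large that every $s>M$ lies outside $J'$ and equals $s(a)$ for some $a\in(1,1+\eta/2)$. The functions $(s-l)^{-2}$, $s>M$, span a dense subspace of $C(J')$. Indeed, expansion in $1/s$ shows that a signed measure annihilating them has all moments zero. For any real $\beta$,
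$$k\{(s-l)^{-1}-(s+\beta/k-l)^{-1}\}\to\beta(s-l)^{-2}$$
uniformly on $J'$ as the integer $k\to\infty$. Hence finite sums of terms $\pm(s-l)^{-1}$, $s>M$, are dense in $C(J')$. Approximate $\{s(a_+)-l\}^{-1}+\{s(a_-)-l\}^{-1}$ by such a sum. Assigning the terms with sign $+$ to $A_0$ and the others to $A_1$ proves the claim.

The lists do not depend on $n$. Let $m$ be the larger of their lengths. Extend $f$ from $J'$ continuously by constants, and put $T=\mathrm{tr}f(S_n)$.

**Step 2: a sparse substitute for a small entry.** Put
$$N=\lceil3/\epsilon\rceil,\qquad\alpha=n^{-1/2-\epsilon/2},\qquad q=n^{-1/2+3\epsilon/4}.$$
Let $\nu_0$ give mass $q$ to each point $k\alpha$ with $0<|k|\le N$, and the remaining mass to $0$. Let $\ell_k$ be the Lagrange polynomials for the nodes $-N,\dots,N$. For $|u|\le n^{-1}\log^3n$, define
$$\nu_u(\{k\alpha\})=\int\ell_k\{(x+u)/\alpha\}\,\nu_0(dx),\qquad|k|\le N.$$
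These masses sum to one and differ from those of $\nu_0$ by $O(|u|/\alpha)=o(q)$. So $\nu_u$ is a probability measure. Its first $2N$ moments are those of $\nu_0$ translated by $u$.

Let $M_u(\tau)=\int e^{-\tau x}\nu_u(dx)$ and $|\tau|\le n\delta$. Then $\alpha|\tau|\le n^{-\epsilon/2}\log n$, so $(\alpha\tau)^{2N}=o(n^{-2})$. By Taylor's theorem, $M_u(\tau)-e^{-\tau u}M_0(\tau)$ and its derivative in $\tau$ are $o(n^{-2})$. Therefore, uniformly in $u$ and $\tau$,
$$M_u(\tau)=e^{-\tau u}M_0(\tau)\{1+o(n^{-2})\}. \tag{S.6}$$
Symmetry of $\nu_0$ gives $|M_0'(\tau)|\le Cq\alpha^2|\tau|$. Thus the tilted law $e^{-\tau x}\nu_u(dx)/M_u(\tau)$ has
$$\text{mean }u+O(n^{-1-\epsilon/4}\log n),\qquad\text{and mass }O(q)\text{ outside }0. \tag{S.7}$$

**Step 3: typical parameters give typical data.** Write $P_B$ for the law of the sample when $\Sigma=(I+B)^{-1}$. Let $\mathcal B_i$ be the set of symmetric matrices $B$ such that:

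- $\Sigma$ is positive definite and has the properties required of $\pi_i$ in (a) and (b);
- $B$ is within $n^{-\epsilon/5}$, in spectral norm, of a matrix of rank at most $m$.

Let $\mathcal E$ be the event that the spectrum of $S_n$ lies in $J'$, that $|S_n(j,k)|\le\delta$ for $j\ne k$, and that
$$\big|n^{-1}\mathrm{tr}\{s(a)-S_n\}^{-1}-(1-1/a)\big|\le\zeta_n\quad\text{for all }a\text{ in }A_0\text{ and }A_1.$$
If $\zeta_n\to0$ slowly enough, then
$$\inf_{B\in\mathcal B_0\cup\mathcal B_1}P_B(\mathcal E)\to1. \tag{S.8}$$

To see this, take any sequence of such $B$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $\mathcal I$, and all but at most $m$ of them are $1+o(1)$. Hence $\psi(1+\sqrt y)\to(1+\sqrt y)^2$ and, if $y<1$, $\psi(1-\sqrt y)\to(1-\sqrt y)^2$. Lemma 2 confines the spectrum of $S_n$ to $J'$; for $y\ge1$ the lower bound is just $S_n\succeq0$. The spectral distribution of $S_n$ converges to $F_y$, so (S.5) gives the trace conditions. The entrywise bound follows from (a) and Bernstein's inequality.

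**Step 4: typical data give typical parameters.** Define a finite measure $\mu_i$ on symmetric matrices in two stages. First, for each $a$ in $A_i$, put $\sigma_a=\mathrm{sign}(a-1)$, and let $v_a$ range over $[-\delta,\delta]^p$ with measure
$$\exp\{-n\sigma_as(a)\|v_a\|^2/2\}\,dv_a.$$
Set $\Delta=-\sum_a\sigma_av_av_a^T$. Its entries are at most $m\delta^2\le n^{-1}\log^3n$ in absolute value. Second, let $B(j,j)=\Delta(j,j)$, and draw $B(j,k)=B(k,j)$ independently from $\nu_{\Delta(j,k)}$ for $j<k$. Put
$$L_i=\int e^{-n\,\mathrm{tr}(S_nB)/2}\mu_i(dB),\qquad\mu_i^*(dB)=L_i^{-1}e^{-n\,\mathrm{tr}(S_nB)/2}\mu_i(dB).$$

Fix data in $\mathcal E$. All estimates in this step are uniform over such data. Integrate out the second stage using (S.6), with $\tau=nS_n(j,k)$. The remaining integrand is
$$\{1+o(1)\}\prod_{j<k}M_0\{nS_n(j,k)\}\prod_{a\in A_i}\exp\{-n\,v_a^T|s(a)-S_n|v_a/2\}.$$
The eigenvalues of $|s(a)-S_n|$ lie in $[c,C]$, so the corresponding normal laws give the cube probability $1-o(1)$. The first product is the same for $i=0$ and $i=1$. Gaussian integration therefore gives
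$$L_1/L_0=\{1+o(1)\}\,c_n\,e^{T}\quad\text{on }\mathcal E, \tag{S.9}$$
with $c_n$ non-random.

We next show that
$$\mu_i^*(\mathcal B_i)\to1. \tag{S.10}$$
Under the tilted measure, up to $o(1)$ in total variation, the $v_a$ are independent with laws $N(0,n^{-1}|s(a)-S_n|^{-1})$. Hence $\|v_a\|^2=|1-1/a|+o_P(1)$, and distinct vectors have inner product $o_P(1)$. The eigenvalues of $I+\Delta$ other than $1$ are therefore $1/a+o_P(1)$, for $a$ in $A_i$.

Given the vectors, the entries of $B$ above the diagonal are independent, bounded by $N\alpha$, and satisfy (S.7). The conditional mean of $B-\Delta$ has norm $O(n^{-\epsilon/4}\log n)$. By the matrix Bernstein inequality (Tropp (2012)), the centered part has norm
$$O_P\{(pq\alpha^2\log p)^{1/2}+\alpha\log p\}.$$
Since $pq\alpha^2=O(n^{-1/2-\epsilon/4})$, we get $\|B-\Delta\|=o_P(n^{-\epsilon/5})$. This gives positive definiteness, (b), and the approximation by a matrix of rank at most $m$.

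By Chernoff's bound, with probability tending to one every row of $B$ has $O(pq)=o(n^{1/2+\epsilon})$ non-zeros. The entries of $B$ and the squared norms of its rows are then $o(n^{-1/2})$. The identity $\Sigma=I-B+B\Sigma B$ now gives (a). This proves (S.10).

**Step 5: the priors.** Define probability measures by
$$\pi_0(dB)\propto1_{\mathcal B_0}(B)\det(I+B)^{-n/2}\mu_0(dB),$$
$$\pi_1(dB)\propto1_{\mathcal B_1}(B)\det(I+B)^{-n/2}e^{-E_BT}\mu_1(dB).$$
Let $Q_i=\int P_B\,\pi_i(dB)$. Define a further measure by $d\tilde Q=\int e^{E_BT-T}dP_B\,\pi_1(dB)$. We have
$$dP_B/dP_0=\det(I+B)^{n/2}e^{-n\,\mathrm{tr}(S_nB)/2}.$$
So, on $\mathcal E$, the densities of $Q_0$ and $\tilde Q$ with respect to $P_0$ are constant multiples of $L_0\mu_0^*(\mathcal B_0)$ and $e^{-T}L_1\mu_1^*(\mathcal B_1)$. By (S.9) and (S.10), there is a non-random $c_n'$ such that
$$d\tilde Q/dQ_0=c_n'\{1+o(1)\}\quad\text{uniformly on }\mathcal E.$$

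Lemma 4 and Jensen's inequality give $E_B(e^{E_BT-T}-1)^2\le C\zeta^2$ for $B\in\mathcal B_1$. Here $C$ depends only on $y$, and in particular not on $m$. Hence the total mass of $|\tilde Q-Q_1|$ is at most $C\zeta$. By (S.8), $Q_0(\mathcal E)$ and $Q_1(\mathcal E)$ tend to one. It follows that $|c_n'-1|\le C\zeta+o(1)$, and that the total variation distance between $Q_0$ and $Q_1$ is at most $C\zeta+o(1)$. Choosing $\zeta$ small proves (c). ∎

### S4. Proofs of the lower bounds in Theorem 2 and of Theorem 3

Suppose that $\log\theta\le u_0$ under $\pi_0$ and $\log\theta\ge u_1>u_0$ under $\pi_1$. For any estimator, the two Bayes risks add up to at least
$$\int(\log\hat\theta-u_0)^+dQ_0+\int(u_1-\log\hat\theta)^+dQ_1\ge(u_1-u_0)\int\min(dQ_0,dQ_1).$$
By Proposition 1(c), the minimax risk is at least $(u_1-u_0)(1-\eta)/2$.

Apply this to $\lambda_{\max}$, $1/\lambda_{\min}$, and $\mathrm{cond}$. Let $n\to\infty$ and then $\eta\to0$. The resulting lower bounds are
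$$\tfrac12\log a_+,\qquad-\tfrac12\log a_-,\qquad\tfrac12\log(a_+/a_-).$$
If $a_+/a_-<\kappa$ and $\eta$ is small, both priors are supported in $\mathcal U(\kappa,n^{1/2+\epsilon})$. Taking suprema over the admissible $a_\pm$ proves the lower bounds in Theorem 2 and in Theorem 3(ii). The upper bound in Theorem 3(ii) follows from Theorem 2.

By Proposition 1(a), each eigenvalue of the correlation matrix of $\Sigma$ is $1+O(n^{-1/2})$ times the corresponding eigenvalue of $\Sigma$. The same priors therefore give the statements for $\Gamma_0$.

For Theorem 3(i), we use the following result of Sun and Zhang (2013). Suppose the data are normal, the eigenvalues of $\Sigma_0$ are bounded away from $0$ and $\infty$, each row of $\Theta_0$ has at most $d_n$ non-zeros, and $d_n^2\log p/n\to0$. Then their scaled Lasso estimators of $\Theta_0$ and $\Gamma_0^{-1}$ have spectral norm error $O_P\{d_n(\log p/n)^{1/2}\}$.

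By scale equivariance, we may assume the eigenvalue bounds on $\mathcal U(\kappa,d_n)$. The condition number of the estimate is then consistent along every sequence in the class. Truncate it to $[1,\kappa]$, and use the value $1$ if the estimate is not positive definite. The loss is now bounded, so the maximal risk tends to zero. ∎

### S5. Proof of Theorem 4

We prove (i) with $3\eta$ in place of $\eta$, for $\eta<1/4$. Constants may now depend on $\eta$ and on the eigenvalue bounds. Put
$$w_\pm=(1\pm\eta)x_\pm,\qquad s_\pm=\psi(w_\pm).$$
By (2.1) and Lemma 1, these numbers lie in $[c,C]$. For $v=(v_+,v_-)\in\mathbb R^{2p}$, let
$$\Theta_v=\Theta_0-v_+v_+^T+v_-v_-^T,\qquad\Sigma_v=\Theta_v^{-1}.$$
Fix a large constant $C_1$. Let $\mathcal V$ be the set of $v$ with $\|v\|\le C_1$ such that $\Sigma_v$ has the properties displayed in (i) and has its spectrum in $[(1-\eta/2)x_-,(1+\eta/2)x_+]$. Take $\mathcal G_n=\{\Sigma_v:v\in\mathcal V\}$.

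**Step 1: the sample spectrum.** For $v\in\mathcal V$, interlacing shows that the functions $\psi$ of $\Sigma_v$ and of $\Sigma_0$ differ by $O(1/n)$ at the points $(1\pm3\eta/4)x_\pm$. Apply Lemma 2 at these points and use (S.1). For some $c_1>0$, the event
$$\mathcal E=\{s_-+c_1\le l_p\le l_1\le s_+-c_1\}$$
has probability tending to one under $\Sigma_0$, and uniformly over $\mathcal G_n$.

**Step 2: a random perturbation.** Let the data be generated under $\Sigma_0$. On $\mathcal E$, draw $v_+$ and $v_-$ independently, given the data, with
$$v_\pm\sim N(0,n^{-1}|s_\pm-S_n|^{-1}).$$
We show that $v\in\mathcal V$ with probability tending to one. The bound $\|v\|\le C_1$ is immediate.

Work in an eigenbasis of $\Sigma_0$. Lemma 3(b), (c) and (S.1) give $w(s_\pm)=w_\pm+o_P(1)$. Hence, uniformly in $j$,
$$|s_\pm-S_n|^{-1}(j,j)=\frac{w_\pm}{s_\pm|w_\pm-t_j|}+o_P(1).$$
Let $x\in[c,C]$ be at distance at least $c$ from $[t_p,t_1]$, on the same side as $w_\pm$. The quadratic form $g_\pm(x)=v_\pm^T|\Theta_0-x^{-1}|^{-1}v_\pm$ has conditional variance $O(1/n)$. Therefore
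$$\begin{aligned}g_\pm(x)&=\frac{w_\pm}{ns_\pm}\sum_j\frac{xt_j}{(x-t_j)(w_\pm-t_j)}+o_P(1)\\&=1+\frac{w_\pm}{s_\pm}\Big\{\frac1n\sum_j\frac{t_j^2}{(x-t_j)(w_\pm-t_j)}-1\Big\}+o_P(1),\end{aligned} \tag{S.11}$$
where the second line uses $s_\pm=\psi(w_\pm)$. The remaining assertions of this step hold with probability tending to one.

At $x=(1\pm\eta/2)x_\pm$, the expression in braces is at most $\phi(x)-1\le-c$. So $g_\pm(x)<1$, which means that $v_\pm v_\pm^T\prec|\Theta_0-x^{-1}|$. This gives $\Theta_v\succ0$ and the required inclusion of the spectrum of $\Sigma_v$.

Next we show that $\lambda_{\max}(\Sigma_v)\ge(1-3\eta)x_+$. If $t_1>(1-2\eta)x_+$, this follows from $\Theta_v(1,1)=1/t_1+o_P(1)$. Otherwise take $x=(1-\eta)x_+$. Then
$$(x-t_j)(w_+-t_j)=(x_+-t_j)^2-\eta^2x_+^2\le(1-c)(x_+-t_j)^2.$$
Since $\phi(x_+)=1$, (S.11) gives $g=g_+(x)\ge1+c$. Put $u=(\Theta_0-x^{-1})^{-1}v_+$. Conditional independence gives $u^Tv_-=o_P(1)$, so
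$$u^T(\Theta_v-x^{-1})u=g-g^2+(u^Tv_-)^2<0.$$
Hence $\lambda_{\max}(\Sigma_v)>x$.

The lower end is symmetric. If $t_p<(1+2\eta)x_-$, use $\Theta_v(p,p)$. Otherwise take $x=(1+\eta)x_-$ and $u=(x^{-1}-\Theta_0)^{-1}v_-$. The same calculation gives $u^T(x^{-1}-\Theta_v)u<0$. In both cases $\lambda_{\min}(\Sigma_v)\le(1+3\eta)x_-$.

Finally, with $D=\Theta_v-\Theta_0$,
$$\Sigma_v-\Sigma_0=-\Sigma_0D\Sigma_0+\Sigma_0D\Sigma_vD\Sigma_0.$$
In the original basis, all coordinates of $\Sigma_0v_\pm$ are at most $\delta$ in absolute value. So the entries of $\Sigma_v-\Sigma_0$ are $O(\delta^2)=o(n^{-1/2})$. This proves the claim. Thus the conditional probability $\omega$ of $\{v\in\mathcal V\}$, given the data, tends to one in probability under $\Sigma_0$.

**Step 3: contiguity.** Define the finite measure
$$\pi(dv)=1_{\mathcal V}(v)\Big(\frac{\det\Theta_0}{\det\Theta_v}\Big)^{n/2}\exp\Big(-\frac n2s_+\|v_+\|^2+\frac n2s_-\|v_-\|^2\Big)dv.$$
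Let $f(l)=-\frac12\log\{(s_+-l)(l-s_-)\}$ on $[s_-+c_1,s_+-c_1]$, extended continuously by constants. Put $T=\mathrm{tr}f(S_n)-E_{\Sigma_0}\mathrm{tr}f(S_n)$. The determinants in $\pi$ cancel those in the likelihood ratio. Gaussian integration then gives, for every event $A$,
$$\int P_{\Sigma_v}(A\cap\mathcal E)\,\pi(dv)=c_n\,E_{\Sigma_0}\big(1_{A\cap\mathcal E}\,e^T\omega\big), \tag{S.12}$$
where $c_n>0$ does not depend on $A$.

By Lemma 4, $E_{\Sigma_0}e^T\le C$ and $T=O_P(1)$. Taking $A$ to be the whole space and using Step 1 gives $\pi(\mathcal V)\le Cc_n$. So (S.12) yields
$$E_{\Sigma_0}\big(1_{A_n\cap\mathcal E}\,e^T\omega\big)\le C\sup_{\Sigma\in\mathcal G_n}P_\Sigma(A_n).$$
If the right side tends to zero, then $P_{\Sigma_0}(A_n)\to0$, because $T=O_P(1)$, $\omega\to1$ in probability, and $P_{\Sigma_0}(\mathcal E)\to1$. This proves (i).

**Step 4: proof of (ii).** A non-random rescaling of the coordinates preserves validity and leaves $\hat\kappa_n$ unchanged. So we may assume $\Sigma_0=\Gamma_0$. Apply (i) with $\eta/4$. Every $\Sigma\in\mathcal G_n$ has diagonal $1+O(n^{-1/2})$. Its correlation matrix therefore has condition number at least
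$$\{1-o(1)\}\frac{1-\eta/4}{1+\eta/4}\cdot\frac{x_+}{x_-}\ge(1-\eta/2)\frac{x_+}{x_-}.$$
Let $A_n=\{\tilde\kappa_n<(1-\eta/2)x_+/x_-\}$. Validity gives $\sup_{\Sigma\in\mathcal G_n}P_\Sigma(A_n)\to0$, so $P_{\Sigma_0}(A_n)\to0$. By Theorem 1, $\hat\kappa_n/(x_+/x_-)\to1$ in probability, and (ii) follows. ∎

## References

Bai, Z. D. and Ding, X. (2012). Estimation of spiked eigenvalues in spiked models. *Random Matrices Theory Appl.* **1**, 1150011.

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Prob.* **26**, 316–345.

Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Mult. Anal.* **106**, 167–177.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Prob.* **21**, 1275–1294.

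Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Prob.* **33**, 1643–1697.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–488.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Donoho, D. L. and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

El Karoui, N. (2007). Tracy–Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. *Ann. Prob.* **35**, 663–714.

El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* **36**, 2757–2790.

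Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289.

Guionnet, A. and Zeitouni, O. (2000). Concentration of the spectral measure for large matrices. *Electron. Commun. Prob.* **5**, 119–136.

Guo, X. and Zhang, C. (2017). The effect of $L_1$ penalization on condition number constrained estimation of precision matrix. *Statistica Sinica* **27**, 1299–1317.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

Ledoit, O. and Wolf, M. (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. *J. Mult. Anal.* **139**, 360–384.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Related Fields* **113**, 221–253.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1**, 457–483.

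Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* **54**, 5113–5129.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* **42**, 225–254.

Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Mult. Anal.* **54**, 295–309.

Sun, T. and Zhang, C.-H. (2013). Sparse matrix inversion with scaled Lasso. *J. Mach. Learn. Res.* **14**, 3385–3418.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. Mach. Learn. Res.* **40**, 1683–1709.

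Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Won, J., Lim, J., Kim, S. and Rajaratnam, B. (2013). Condition-number-regularized covariance estimation. *J. R. Statist. Soc.* B **75**, 427–450.
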